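# The Bit Cost of Private Convex Federated Learning Without a Trusted Server: I.I.D. versus Heterogeneous Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many bits each client must upload in convex federated learning (FL) when it trusts neither the server nor the other clients. With $N$ clients, $n$ records per client and Lipschitz losses in dimension $d$, the optimal excess risk under $(\epsilon,\delta)$ local differential privacy, $\epsilon\le1$, is $\alpha_*=1/\sqrt{nN}+\sqrt d/(\epsilon n\sqrt N)$. All bounds here ignore logarithms and assume that $n$ and $N$ are at least polylogarithmic and that $\alpha_*$ is small.

First, for *i.i.d.* clients, $1+d/N+\min\{d,\epsilon^2n\}$ bits per client are necessary and sufficient to attain $\alpha_*$. Second, for *non-i.i.d.* clients and $d\ge\epsilon^2n^2$, the answer is $1+\epsilon^2n^2$. Third, with at least $C\log d$ non-i.i.d. clients, every protocol with risk $\alpha$ uploads at least $d\min\{1/\alpha,d^{1/3}\}$ bits in total. This bound is *superlinear in the dimension*, and it holds with or without privacy, for any number of rounds and any local computation. It shows that $\epsilon n\sqrt d$ bits per client are optimal when $N$ is polylogarithmic and $(\epsilon n)^{6/5}\le d\le(\epsilon n)^2$.

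## 1 Introduction

Lowy and Razaviyayn [16] studied FL in which everything a client transmits must be differentially private with respect to each of its records. For convex Lipschitz losses and i.i.d. clients, they identified the rate

$$\alpha_*:=\frac1{\sqrt{nN}}+\frac{\sqrt d}{\epsilon n\sqrt N}.$$

In their algorithm each client uploads about $1/\alpha_*^2$ vectors in $\mathbb R^d$. Gao, Lowy, Zhou and Wright [11] reached the same risk for non-i.i.d. clients with $\widetilde O(1/\alpha_*)$ vectors. The risk can be improved by logarithmic factors at most. We ask how far the communication can be reduced.

Client $i\in[N]$ holds $X_i\sim\mathcal D_i^n$, independently of the other clients. The goal is to minimize

$$F(w):=\frac1N\sum_{i=1}^N\mathbb E_{x\sim\mathcal D_i}f(w,x)$$

over a closed convex set $\mathcal W\subset\mathbb R^d$. The problem is *i.i.d.* if all the $\mathcal D_i$ coincide. The *risk* of an output $\widehat w\in\mathcal W$ is $\mathbb EF(\widehat w)-\min_{\mathcal W}F$.

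**Communication and Privacy:** At each step of a *$B$-bit protocol*, the server selects a client, using the transcript and its own coins. That client replies with one bit, computed from its data, its private coins and whatever the server has broadcast. No client sends more than $B$ bits in total. Broadcasts, rounds and computation are unrestricted, and all clients are available.

**Definition 1.** *(Local Differential Privacy) A protocol is $(\epsilon,\delta)$-LDP if the following holds for every client $i$ and every adaptive strategy of the other parties. If $X_i,X_i'$ differ in one record, then the resulting transcripts satisfy $\mathbb P(Z\in S)\le e^\epsilon\mathbb P(Z'\in S)+\delta$ for all measurable $S$.*

This is the notion of [16], later called inter-silo record-level DP, with adaptive adversaries allowed.

**Notation and Assumptions:** Throughout, $\epsilon\in(0,1]$, $\delta\in(0,1)$ and $\lambda:=\ln(2dnNB/\delta)$. The symbols $\widetilde O,\widetilde\Omega$ hide powers of $\lambda$. The letters $c,C$ denote positive absolute constants.

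**Assumption 1.** *$\mathcal W$ lies in the Euclidean unit ball, and each $f(\cdot,x)$ is convex with subgradients of norm at most $1$.*

For radius $D$ and Lipschitz constant $L$, multiply all risks by $LD$. Smoothness is not assumed.

**Related Work and Our Contributions:** Appendix A gives further discussion.

**1. The risk–privacy–bits tradeoff for i.i.d. clients (Theorems 2.1 and 3.1):** Suppose $B$, $N$ and $NB/d$ are at least polylogarithmic, $\alpha_*\le1$ and $\delta\le\epsilon^2/d$. We show that the minimax risk is $\alpha_*+\sqrt{d/(nNB)}$ up to logarithms. Salgia et al. [19] attain the optimal i.i.d. risk with $\widetilde O(d^2)$ bits per client. Our algorithm never needs more than $\widetilde O(d)$, and with enough clients it needs only $\widetilde O(1+\epsilon^2n)$.

**2. The tradeoff for non-i.i.d. clients with short messages (Theorems 2.2 and 3.2):** Suppose $B$ and $n$ are at least polylogarithmic, $B\le d/128$ and $\delta\le\epsilon^2/d$. Then the minimax risk is $\min\{1,\alpha_*+\sqrt{d/(NB)}\}$ up to logarithms. Heterogeneity costs nothing in risk [11], but it can cost a factor $n$ in bits.

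**3. A superlinear lower bound for all protocols (Theorem 3.3):** This is our main technical result. With $N\ge C\ln d$ non-i.i.d. clients, risk $\alpha\le1/2$ requires $NB=\widetilde\Omega(d\min\{1/\alpha,d^{1/3}\})$.

The round lower bound of Arjevani and Shamir [2] restricts iterates to certain linear spans, and the one quoted in [11] covers only zero-respecting algorithms. For unrestricted interaction at inverse-polynomial accuracy, the earlier bounds known to us are of order $d$ times a logarithm per client [21, 15].

## 2 Upper Bounds for LDP FL with Few Bits

Our basic message is a *private sketch* of a vector $a$. The client draws a sign vector $g$ from a short seed. It sends the seed and a noisy, rounded value of $\langle g,a\rangle$. A sketch costs $O(\lambda^2)$ bits. Details and proofs are in Appendix B.

**Sketched Proximal Steps for I.I.D. Clients:** Each client speaks once. It solves a regularized problem on its own data and sends $m\le d$ sketches of the resulting displacement.

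> **Algorithm 1.** Set $J=\lceil\log_2n\rceil+1$, $T=\lfloor N/J\rfloor$, $s=m/(2d)$ and $\eta_j=2^{-j}\eta_0$. Choose $x_0\in\mathcal W$.
>
> For $j=0,\dots,J-1$:
> 1. Set $w_1=x_j$.
> 2. For $t=1,\dots,T$, a new client with empirical loss $\widehat F$ computes
> $$z_t=\operatorname{argmin}_{z\in\mathcal W}\Big\{\widehat F(z)+\tfrac1{2\eta_j}\|z-w_t\|^2\Big\}$$
> and sends $m$ sketches of $z_t-w_t$. The server averages the decoded sketches into $\widehat a_t$ and sets $w_{t+1}=\Pi_{\mathcal W}(w_t+s\widehat a_t)$.
> 3. Set $x_{j+1}=\frac1T\sum_{t\le T}w_t$.
>
> Return $x_J$.

**Theorem 2.1.** *Suppose the clients are i.i.d. and $\min\{B,N,NB/d\}\ge C\lambda^3$. For suitable $m$ and $\eta_0$, Algorithm 1 is an $(\epsilon,\delta)$-LDP $B$-bit protocol with risk*

$$\widetilde O\left(\alpha_*+\sqrt{\frac d{nNB}}\right).$$

The sketching variance is proportional to the squared displacement. The proximal inequality contains a negative term of the same form, which absorbs it. This cancellation produces the factor $n$ in the last denominator.

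**Localization for Non-I.I.D. Clients:** A single client's proximal step is now biased, so we estimate gradients inside the localization scheme of [10, 11].

**Theorem 2.2.** *Let the $\mathcal D_i$ be arbitrary, and suppose $n\ge C\lambda$ and $\alpha_*\le1$. There are $(\epsilon,\delta)$-LDP $B$-bit protocols with the following guarantees.*

1. *If $B\ge C\lambda^3$, the risk is $\widetilde O\big(\alpha_*+\sqrt{d/(NB)}\big)$.*
2. *If $B\ge C\lambda^3d/\alpha_*$, the risk is $\widetilde O(\alpha_*)$.*

Part 2 is the algorithm of [11] with rounded messages. We include it for comparison with Theorem 3.3.

## 3 Lower Bounds for LDP FL with Few Bits

Each bound holds for a fixed pair $(\mathcal W,f)$ that satisfies Assumption 1 and is known to the protocol. Risk is taken in the worst case over the distributions.

**Theorem 3.1.** *For i.i.d. clients, every $B$-bit protocol has risk at least $1-\sqrt{2NB/d}$, and also at least*

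$$c\min\left\{1,\ \frac1{\sqrt{nN}}+\sqrt{\frac d{nNB}}\right\}.$$

*If it is $(\epsilon,\delta)$-LDP with $\delta\le\epsilon^2/d$, its risk is also at least $c\min\{1,\alpha_*\}$.*

**Theorem 3.2.** *For non-i.i.d. clients and $B\le d/128$, every $B$-bit protocol has risk at least $c\min\{1,\sqrt{d/(NB)}\}$.*

These two bounds use linear losses and standard mean-estimation arguments (Appendix C). Linear losses cannot force more than $\widetilde O(d)$ bits per client, because a client can send its noisy mean. The next result passes that barrier.

**Theorem 3.3.** *Let $d\ge2$, $N\ge C\ln d$ and $\alpha\le1/2$. Every $B$-bit protocol, private or not, that has risk at most $\alpha$ for all non-i.i.d. clients satisfies*

$$NB\ \ge\ \frac{c\,d\,\min\{1/\alpha,\ d^{1/3}\}}{\ln^3d}.$$

The proof is in Appendix D. We give Haar-random unitary matrices to $O(\log d)$ groups of clients. Applying these matrices cyclically to a fixed vector produces a path $u_0,u_1,\dots$, and the minimizer is a weighted sum of this path.

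The minimizer has a description of $\widetilde O(d)$ bits, so counting the information in the output does not suffice. We instead show that the protocol stays nearly orthogonal to every $u_k$ beyond a depth proportional to the number of bits sent.

## 4 Bits Needed for the Optimal Rate

**Corollary 4.1.** *Let $A\ge1$ and $A\alpha_*\le c$. In each row below, $\widetilde O(B_*)$ bits per client suffice for an $(\epsilon,\delta)$-LDP protocol with risk $\widetilde O(\alpha_*)$. Every protocol with risk at most $A\alpha_*$ needs $\widetilde\Omega(B_*/A^2)$ bits per client.*

| Clients | Conditions | $B_*$ |
|---|---|---|
| i.i.d. | $N\ge C\lambda^3$ | $1+d/N+\min\{d,\epsilon^2n\}$ |
| non-i.i.d. | $n\ge C\lambda$, $\ d\ge(\epsilon n)^2$ | $1+\epsilon^2n^2$ |
| non-i.i.d. | $n\ge C\lambda$, $\ (\epsilon n)^{6/5}\le d\le(\epsilon n)^2$, $\ C\ln d\le N=\widetilde O(1)$ | $\epsilon n\sqrt d$ |

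*Proof.* We have $\alpha_*^{-2}\asymp N\min\{n,\epsilon^2n^2/d\}$. Substitute this into Theorems 2.1 and 3.1 for the first row, and into Theorems 2.2 and 3.2 for the second. In the third row, $1/\alpha_*\asymp\epsilon n\sqrt{N/d}$ and $d^{1/3}\ge\epsilon n/\sqrt d$, so Theorems 2.2 and 3.3 apply. ∎

The non-i.i.d. case is not fully settled. For $d<(\epsilon n)^2$, our bounds can differ polynomially when $N$ is large or when $d<(\epsilon n)^{6/5}$.

## References

[1] J. Acharya, C. Canonne, P. Mayekar, H. Tyagi. Information-constrained optimization: can adaptive processing of gradients help? *NeurIPS*, 2021.

[2] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

[3] H. Asi, V. Feldman, J. Nelson, H. Nguyen, K. Talwar. Fast optimal locally private mean estimation via random projections. arXiv:2306.04444.

[4] L. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 2020.

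[5] M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. *TCC*, 2016.

[6] T. Cai, A. Chakraborty, L. Vuursteen. Optimal federated learning for nonparametric regression with heterogeneous distributed differential privacy constraints. arXiv:2406.06755.

[7] W.-N. Chen, P. Kairouz, A. Özgür. Breaking the communication-privacy-accuracy trilemma. *NeurIPS*, 2020.

[8] Y. Dagan, G. Kur, O. Shamir. Space lower bounds for linear prediction in the streaming model. *COLT*, 2019.

[9] P. Diaconis, S. Evans. Linear functionals of eigenvalues of random matrices. *Trans. AMS*, 2001.

[10] V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: optimal rates in linear time. *STOC*, 2020.

[11] C. Gao, A. Lowy, X. Zhou, S. Wright. Private heterogeneous federated learning without a trusted server revisited. arXiv:2407.09690.

[12] S. Ghadimi, G. Lan. Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization, II. *SIAM J. Optim.*, 2013.

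[13] A. Girgis, D. Data, S. Diggavi, P. Kairouz, A. T. Suresh. Shuffled model of differential privacy in federated learning. *AISTATS*, 2021.

[14] M. Göös, T. Pitassi, T. Watson. Query-to-communication lifting for BPP. *FOCS*, 2017.

[15] J. Korhonen, D. Alistarh. Towards tight communication lower bounds for distributed optimisation. *NeurIPS*, 2021.

[16] A. Lowy, M. Razaviyayn. Private federated learning without a trusted server: optimal algorithms for convex losses. *NeurIPS NFFL Workshop*, 2021.

[17] N. Nisan, A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Comput.*, 1993.

[18] A. Rakhlin, O. Shamir, K. Sridharan. Making gradient descent optimal for strongly convex stochastic optimization. *ICML*, 2012.

[19] S. Salgia, N. Pavlovic, Y. Chi, Q. Zhao. Characterizing the accuracy-communication-privacy trade-off in distributed stochastic convex optimization. *AISTATS*, 2025.

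[20] S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan. Stochastic convex optimization. *COLT*, 2009.

[21] J. Tsitsiklis, Z.-Q. Luo. Communication complexity of convex optimization. *J. Complexity*, 1987.

[22] S. Vempala, R. Wang, D. Woodruff. The communication complexity of optimization. *SODA*, 2020.

[23] J. Wang, W. Wang, N. Srebro. Memory and communication efficient distributed stochastic optimization with minibatch prox. *COLT*, 2017.

# Appendix

## A Further Discussion of Related Work

Privacy and compression have been studied for clients with one record [7, 3] and for gradient oracles [1]. Girgis et al. [13] use short private gradient messages for empirical risk, and part 1 of Theorem 2.2 is a population-risk counterpart of that approach. Algorithm 1 combines minibatch proximal steps [23], localization [10] and random projections.

Salgia et al. [19] give a converse matching their $\widetilde O(d^2)$ bound in their stochastic-gradient setting. Theorem 2.1 shows that it does not extend to the present setting, where sample losses are Lipschitz and clients may solve local problems.

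Lower bounds of order $d^2$ are known for one round or one pass [2, 8], and for exact linear systems [22]. Theorem 3.3 allows both unlimited interaction and approximation. Its proof borrows two ideas. Revealing the path ahead of the protocol comes from pointer chasing [17]. The cleaning procedure is a continuous analogue of the density-restoring partitions of [14].

## B Proofs of Upper Bounds

### B.1 Private sketches

Let $\kappa$ be the smallest even integer that is at least $\ln(13B/\delta)$. For a client that answers at most $m$ queries, put $\nu=9\kappa\sqrt m/\epsilon$. A query is a vector $a(X_i)$ that moves by at most $\Delta$ when one record changes, and that satisfies $\|a\|\le n\Delta$. Put $\sigma=\nu\Delta$.

To *perturb* a scalar, add $\mathcal N(0,\sigma^2)$ noise conditioned to have magnitude at most $\sigma\sqrt{2\kappa}$. Then round without bias to a neighboring multiple of $\sigma$. The error has mean zero and variance at most $2\sigma^2$. A query is answered in one of two ways.

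- A *sketch* consists of the seed of a fresh $\kappa$-wise independent vector $g\in\{\pm1\}^d$ and the perturbed value $y$ of $\langle g,a\rangle$. It takes $O(\lambda^2)$ bits. The server decodes it as $yg$, which satisfies
$$\mathbb E[yg]=a,\qquad\mathbb E\|yg\|^2\le d(\|a\|^2+2\sigma^2).\tag1$$
- A *full report* perturbs every coordinate of $a$. It takes $O(d\lambda)$ bits, is unbiased, and has variance at most $2d\sigma^2$.

**Lemma B.1.** *Answering at most $m$ adaptive queries in this way, with at most $B$ scalars in total, is $(\epsilon,\delta)$-DP.*

*Proof.* Fix adjacent $X,X'$ and let $v=a(X')-a(X)$. Since $\mathbb E\langle g,v\rangle^\kappa\le\kappa^{\kappa/2}\Delta^\kappa$, we have $|\langle g,v\rangle|\le e\sqrt\kappa\Delta$ except with probability $e^{-\kappa}$.

Modify both experiments by using unconditioned Gaussian noise. In the experiment on $X'$, also clip the shift $\langle g,v\rangle$ to the range above. Each transcript law moves by at most $3Be^{-\kappa}$ in total variation.

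The modified experiments are adaptive compositions of Gaussian mechanisms. Their Rényi divergence of any order $r>1$ is at most $r\varrho$, where $\varrho=me^2\kappa/(2\nu^2)\le\epsilon^2/(20\kappa)$. By [5], they are therefore $(\varrho+2\sqrt{\varrho\kappa},e^{-\kappa})$-indistinguishable, and the first parameter is at most $\epsilon$. The total additive error is at most $e^{-\kappa}+3(1+e)Be^{-\kappa}\le\delta$. ∎

We also use the stability of regularized empirical risk minimization [20].

**Lemma B.2.** *Let $\widehat F$ average the losses of $M$ independent records, with $\mathbb E\widehat F=F$. Fix $w\in\mathcal W$, and let $z$ minimize $\widehat F(z)+\|z-w\|^2/(2\eta)$ over $\mathcal W$. Then $\|z-w\|\le\eta$, changing one record moves $z$ by at most $2\eta/M$, and $\mathbb E[F(z)-\widehat F(z)]\le2\eta/M$.*

*Proof.* Adding an $\ell$-Lipschitz function to a $(1/\eta)$-strongly convex one, while keeping that strong convexity, moves the minimizer by at most $\eta\ell$. This gives the first two claims. For the third, exchange each record with an independent copy from its own distribution and apply the second claim. ∎

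### B.2 Proof of Theorem 2.1

Let $m\le d$ be the largest number of sketches that fit in $B$ bits. The hypothesis gives $m\ge1$ and $sT\ge2$. Privacy follows from Lemmas B.1 and B.2 with $\Delta=2\eta_j/n$.

**One step.** Drop the indices and write $a=z-w$. By (1),

$$\mathbb E\|\widehat a\|^2\le\|a\|^2+\frac dm(\|a\|^2+2\sigma^2)\le\frac{\|a\|^2+\sigma^2}s.$$

For $y\in\mathcal W$, optimality of $z$ gives $\langle a,w-y\rangle\le-\eta(\widehat F(z)-\widehat F(y))-\|a\|^2$. Hence the next iterate $w'$ satisfies, in expectation over the sketches,

$$\mathbb E\|w'-y\|^2\le\|w-y\|^2-2s\eta\big(\widehat F(z)-\widehat F(y)\big)-s\|a\|^2+s\sigma^2.$$

Suppose $(w,y)$ is independent of the current client's data, and put $V=2/n+2\nu^2/n^2$. Lemma B.2 then gives

$$\mathbb E\Big[F(z)-F(y)+\frac{\|z-w\|^2}{2\eta}\Big]\le\frac{\mathbb E\|w-y\|^2-\mathbb E\|w'-y\|^2}{2s\eta}+\eta V.\tag2$$

**All phases.** Let $y_0$ minimize $F$, and let $y_{j+1}$ be the average of the $z_t$ in phase $j$. For $j\ge1$, define

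$$\Psi_j=\mathbb E\Big[F(y_j)-F(y_0)+\frac{\|x_j-y_j\|^2}{2\eta_{j-1}}\Big].$$

Average (2) over phase $j$ with $y=y_j$, and use convexity. This gives $\Psi_1\le2/(\eta_0sT)+\eta_0V$. For $j\ge1$ we have $sT\eta_j\ge\eta_{j-1}$, so it also gives $\Psi_{j+1}\le\Psi_j+\eta_jV$.

Finally,

$$F(x_J)-F(y_J)\le\|x_J-y_J\|\le\frac{\|x_J-y_J\|^2}{2\eta_{J-1}}+\frac{\eta_{J-1}}2,$$

and $\eta_{J-1}\le\eta_0/n\le\eta_0V$. The risk is thus at most $2/(\eta_0sT)+3\eta_0V$. Taking $\eta_0=(sTV)^{-1/2}$ bounds it by

$$5\sqrt{\frac V{sT}}=\widetilde O\left(\sqrt{\frac d{nNm}+\frac d{\epsilon^2n^2N}}\right).\qquad∎$$

### B.3 Proof of Theorem 2.2

Let $J=\lceil\log_2(nN)\rceil+1$, $n'=\lfloor n/J\rfloor$ and $\eta_j=2^{-j}\eta_0$. Phase $j\in\{0,\dots,J-1\}$ uses $n'$ new records from every client, with average loss $\widehat F_j$. Let $y_{j+1}$ minimize

$$G_j(w)=\widehat F_j(w)+\frac{\|w-x_j\|^2}{2\eta_j}$$

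over $\mathcal W$, and let $y_0$ minimize $F$. Suppose the phase returns $x_{j+1}\in\mathcal W$ with

$$\mathbb E\|x_{j+1}-y_{j+1}\|^2\le\eta_j^2\tau^2,\tag3$$

where $\tau\ge\alpha_*+1/\sqrt{n'N}$ and $\eta_0=1/\tau$. Lemma B.2 and $G_j(y_{j+1})\le G_j(y_j)$ give

$$\mathbb E[F(y_{j+1})-F(y_j)]\le\frac{\mathbb E\|x_j-y_j\|^2}{2\eta_j}+\frac{2\eta_j}{n'N}.$$

These bounds sum to $O(\tau)$. Also $\mathbb E\|x_J-y_J\|\le2^{1-J}\le\tau$. So $x_J$ has risk $O(\tau)$, and it remains to achieve (3).

**Part 1.** Let $m$ be the number of sketches that fit in $B$ bits, and let $T=\lfloor Nm/(2J)\rfloor$. In each phase, run $T$ steps of projected SGD on $G_j$ over $\{w\in\mathcal W:\|w-x_j\|\le\eta_j\}$, a set that contains $y_{j+1}$. At each step, a uniformly random client sends one sketch of its batch subgradient, with $\Delta=2/n'$.

For a $(1/\eta)$-strongly convex objective and unbiased subgradients with second moment at most $H^2$, SGD with steps $\eta/t$ ends at expected squared distance at most $4\eta^2H^2/T$ from the minimizer [18]. By (1), $H^2=O(d(1+\sigma^2))$. Thus (3) holds with $\tau^2=\widetilde O(\alpha_*^2+d/(NB))$.

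Draw the schedule in advance, and output $x_0$ without communicating if some client appears more than $m$ times. By a Chernoff bound this has probability at most $Ne^{-m/6}\le1/(nN)$. Lemma B.1 gives privacy.

**Part 2.** Replace each loss by its Moreau envelope with parameter $1/\alpha_*$. This envelope is convex, $2$-Lipschitz, $(1/\alpha_*)$-smooth and within $\alpha_*/2$ of the loss [16, Lemma D.9]. The argument above changes only in its constants, and $G_j$ now has condition number $\chi\le2/\alpha_*^2$.

Run $R$ rounds of multi-stage accelerated SGD per phase, with every client sending a full report of its batch gradient in each round. For strong convexity $\mu$, initial gap $\Gamma$ and gradient variance $v^2$, the expected gap is $O(\Gamma e^{-cR/\sqrt\chi}+v^2/(\mu R))$ [12].

Here $\mu=1/\eta_j$, $\Gamma=O(\eta_j)$, $m=JR$ and $v^2\le2d\sigma^2/N$. Taking $R=\lceil C\lambda/\alpha_*\rceil$ gives (3) with $\tau=\widetilde O(\alpha_*)$. Each client sends $O(JRd\lambda)$ bits, and Lemma B.1 gives privacy. ∎

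## C Proofs of Theorems 3.1 and 3.2

The arguments follow the Fisher-information approach of [4, 6]. Let $\mathcal W$ be the unit ball, and let $f(w,x)=-\langle w,x\rangle/\sqrt d$ for $x\in\{\pm1\}^d$. Let $Z$ be the transcript together with the server's coins. Its mutual information with the data is at most $NB$.

If $\mathbb Ee^{\langle t,S\rangle}\le e^{v\|t\|^2/2}$ for all $t$, the Donsker–Varadhan inequality gives

$$\mathbb E\|\mathbb E[S\mid Z]\|^2\le2v\,I(S;Z).\tag4$$

**Proof of Theorem 3.1.** First let every record equal one uniformly random $x\in\{\pm1\}^d$. By (4), $\mathbb E\langle\widehat w,x\rangle\le\sqrt{2NB}$. This proves the first bound.

**Step 1: Bounding the posterior mean.** Now let the records have independent coordinates with mean $\theta$, and fix $\theta$. Put

$$S_i=\sum_j(x_{i,j}-\theta),\qquad S=\sum_iS_i,\qquad M_i=\mathbb E[S_i\mid Z],\qquad Q_i=\mathbb E\|M_i\|^2.$$

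The likelihood of a transcript factors over clients, so the $X_i$ are independent given $Z$. Hence $\mathbb E\langle M_i,M_k\rangle=\mathbb E\langle S_i,S_k\rangle=0$ for $i\ne k$, and

$$\mathbb E\|\mathbb E[S\mid Z]\|^2=\sum_iQ_i.$$

Clearly $Q_i\le nd$. By (4) with $v=n$ and independence of the clients, $\sum_iQ_i\le2nNB$.

Under LDP, $(Z,x_{i,j})$ and $(Z,x')$ are $(\epsilon,\delta)$-indistinguishable, where $x'$ is an independent record. The variable $\langle M_i,x'-\theta\rangle$ has mean zero, second moment at most $Q_i$ and magnitude at most $4nd$. Therefore

$$Q_i=\sum_j\mathbb E\langle M_i,x_{i,j}-\theta\rangle\le n\big(2\epsilon\sqrt{Q_i}+8\delta nd\big).$$

For $\delta\le\epsilon^2/d$ this gives $Q_i\le16\epsilon^2n^2$. So $\sum_iQ_i\le Q:=N\min\{nd,\,2nB,\,16\epsilon^2n^2\}$, where the last entry is omitted without privacy.

**Step 2: Averaging over $\theta$.** Draw $\theta$ uniformly from $[-a,a]^d$, with $a=\min\{1,\sqrt{d/(4Q)}\}$. The score for $\theta_k$ is $S^{(k)}/(1-\theta_k^2)$, where $S^{(k)}$ is the $k$th coordinate of $S$. Integration by parts gives

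$$\mathbb E\langle\widehat w,\theta\rangle=\sum_k\mathbb E\Big[\frac{a^2-\theta_k^2}{2(1-\theta_k^2)}\,\widehat w_kS^{(k)}\Big]\le\frac{a^2}2\sqrt Q\le\frac{a\sqrt d}4.$$

Since $\mathbb E\|\theta\|\ge a\sqrt d/2$, the risk $\mathbb E[\|\theta\|-\langle\widehat w,\theta\rangle]/\sqrt d$ is at least $a/4$. ∎

**Proof of Theorem 3.2.** Let $\mathcal D_i$ be the point mass at $v_i$, where the $v_i$ are independent records with mean $\theta$. The preceding argument applies with one record per client and $Q=2NB$.

Let $\bar v$ be the average of the $v_i$. Then $\mathbb E\|\bar v\|\ge\mathbb E\|\theta\|$ and $\mathbb E\langle\widehat w,\bar v-\theta\rangle\le\sqrt Q/N$. The risk is therefore at least $a/4-\sqrt{2B/(Nd)}$. This is at least $a/8$ when $B\le d/128$. ∎

## D Proof of Theorem 3.3

**Proposition D.1.** *Let $K$ be an integer larger than an absolute constant. Put $q=\lceil\log_2(4800K^2)\rceil$, let $p\ge48000\,qK^3$ be an integer, and put $b=\lfloor p/(200q)\rfloor$. If $d\ge2qp$, $N\ge q$ and $NB\le bK/800$, then every $B$-bit protocol has worst-case risk at least $1/(12qK)$.*

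To deduce the theorem, take $K=\lfloor c_1\min\{1/\alpha,d^{1/3}\}/\ln d\rfloor$ and $p=\lfloor d/(2q)\rfloor$, with $c_1$ a small constant. If $K$ is below the absolute constant, the theorem follows from $NB\ge d/8$, which Theorem 3.1 provides. Otherwise $q=O(\ln d)$, the conditions on $p$, $d$ and $N$ hold, and $1/(12qK)>\alpha$. Hence $NB>bK/800\ge cdK/q^2$, as claimed.

### Step 1: The hard instance

Let $\mathcal W$ be the unit ball of $(\mathbb C^p)^q\cong\mathbb R^{2qp}$, with blocks $w_l$ indexed modulo $q$. Let $u_0$ be the first basis vector of block $0$. Put

$$\rho=1-1/K,\qquad\beta=\sqrt{(1-\rho^2)/2}\le K^{-1/2}.$$

A record is a pair $(l,U)$ with $U$ a $p\times p$ unitary matrix. Its loss is

$$f(w,(l,U))=\tfrac12\big\|w_{l+1}-\rho Uw_l-\beta(u_0)_{l+1}\big\|,$$

which is convex and $1$-Lipschitz.

Draw independent Haar unitaries $U_0,\dots,U_{q-1}$, also indexed modulo $q$. For every client $i\equiv l\pmod q$, let $\mathcal D_i$ be the point mass at $(l,U_l)$. We bound the average risk, so we may fix all coins of the protocol. Each bit is then a function of one matrix and the earlier bits.

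Define the unitary $\mathbf U$ by $(\mathbf Uw)_{l+1}=U_lw_l$, and let

$$u_k=\mathbf U^ku_0,\qquad w^\circ=\beta\sum_{k\ge0}\rho^ku_k.$$

The vector $u_k$ is supported on block $k\bmod q$, and we identify it with that block when convenient. We have $(I-\rho\mathbf U)w^\circ=\beta u_0$, so $F(w^\circ)=0$. Each group contains at least $N/(2q)$ clients, so

$$F(w)\ge\frac{\|(I-\rho\mathbf U)(w-w^\circ)\|}{4q}\ge\frac{\|w-w^\circ\|}{4qK}.\tag5$$

### Step 2: An observer that runs ahead of the protocol

For the analysis, we introduce an observer with two operations. It may ask a yes/no question about one matrix, and every protocol bit is such a question. It may also *query* one matrix $U_l$ at a vector $y$ and see $U_ly$.

At any time, let:

- $S$ be the span of the vectors queried at $U_l$;
- $H_l$ be Haar measure conditioned on the observed values of $U_l$ on $S$;
- $E_l$ be the set of matrices consistent with the yes/no answers about $U_l$.

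Each observation concerns one matrix and is chosen using earlier observations. By induction, the matrices remain *conditionally independent*, with laws $\mu_l=H_l(\cdot\mid E_l)$.

For a unit vector $y\perp S$, the image $U_ly$ under $H_l$ is uniform on the unit sphere of $(U_lS)^\perp$. Given a law $\mu\ll H_l$, let $\mathrm{info}(\mu,y)$ be the KL divergence of the law of $U_ly$ under $\mu$ from this uniform law.

Call $U_l$ *clean* if

$$\mathrm{info}\big(\mu_l(\cdot\mid E),y\big)\le p/20\quad\text{for all unit }y\perp S\text{ and all }E\text{ with }\mu_l(E)>e^{-p/100}.$$

Initially every matrix is clean, by data processing.

To *clean* $U_l$, repeat the following test while a violating pair $(E,y)$ exists: ask whether $U_l\in E$, and if so, query $y$. Each test succeeds with probability above $e^{-p/100}$, and at most $p$ tests can succeed. So the procedure stops almost surely.

These choices can be made measurably. By lower semicontinuity of KL divergence, it suffices to search over a countable generating algebra of events and the normalized projections onto $S^\perp$ of a countable dense set.

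The observer runs stages $k=0,\dots,3K-1$. In stage $k$ it does the following:

1. It reads the next $b$ bits of the protocol, or all remaining bits if there are fewer.
2. It queries $U_k$ at $u_k$, and so learns $u_{k+1}$.
3. It cleans $U_k$.

**Lemma D.2.** *The expected total number of queries is at most $4K$.*

*Proof.* The potential $-\sum_l\ln H_l(E_l)$ is nonnegative and starts at $0$. A question with probability $\pi$ of answer "yes" raises it in expectation by the binary entropy of $\pi$. This entropy is at most $\min\{1,\ \pi\ln(e/\pi)\}$.

Consider a query at a unit vector $y\perp S$. The density of the answer $z$ relative to the uniform law is $H_l(E_l\mid U_ly=z)/H_l(E_l)$. So the query lowers the potential in expectation by exactly $\mathrm{info}(\mu_l,y)\ge0$. A general query is equivalent to one at its component in $S^\perp$.

A test with success probability $\pi$, together with its possible query, therefore changes the potential in expectation by at most

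$$\pi(p/100+1)-\pi p/20\le-\pi p/40.$$

Protocol bits add at most $NB$ in expectation. Hence the expected number of successful tests is at most $40NB/p\le K$. There are $3K$ other queries. ∎

### Step 3: One step spreads the unqueried component

For a Hermitian matrix $X$, write $X_+$ for its positive part.

**Lemma D.3.** *Let $U$ be a random unitary matrix whose restriction to a subspace $S$ is deterministic, with $\dim S\le p/2$. Suppose that for every unit $y\perp S$, the law of $Uy$ has KL divergence at most $p/20$ from the uniform law on the sphere of $(US)^\perp$.*

*Let $\Sigma\succeq0$ have trace $1$, and put $\Sigma'=\mathbb E[U\Sigma U^*]$. Then for all $t\ge0$,*

$$\operatorname{tr}\Big(\Sigma'-\big(t+\tfrac3p\big)I\Big)_+\le\tfrac12\operatorname{tr}(\Sigma-tI)_++\tfrac12\operatorname{tr}(P_S\Sigma).$$

*Proof.* Let $p'=p-\dim S\ge p/2$, and let $P$ be an orthogonal projection of rank $r$ in $(US)^\perp$. A standard complex Gaussian vector $g$ in this space satisfies $\mathbb Ee^{\|Pg\|^2/2}=2^r$. Apply Jensen's inequality to $\|g\|^2$. This shows that a uniform unit vector $\xi_0$ satisfies $\mathbb Ee^{p'\|P\xi_0\|^2/2}\le2^r$.

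For $\xi=Uy$ with $y\perp S$ a unit vector, the Donsker–Varadhan inequality now gives

$$\mathbb E\|P\xi\|^2\le\frac2{p'}\Big(\frac p{20}+r\ln2\Big)\le\frac15+\frac{3r}p.$$

Apply this to the line through $\mathbb E\xi$, and to the span of the eigenvectors of $\operatorname{Cov}\xi$ with eigenvalue above $3/p$. We obtain

$$\|\mathbb E\xi\|^2+\operatorname{tr}\big(\operatorname{Cov}\xi-\tfrac3pI\big)_+\le\frac25+\frac3p\le\frac12.$$

Now let $y$ be any unit vector. The vector $UP_Sy$ is deterministic and orthogonal to $UP_{S^\perp}y$. Splitting the second moment of $Uy$ into its mean and covariance therefore gives

$$\mathbb E[Uyy^*U^*]\preceq\tfrac3pI+Y_y,$$

where $Y_y\succeq0$ and

$$\operatorname{tr}Y_y\le\|P_Sy\|^2+\tfrac12\|P_{S^\perp}y\|^2=\tfrac12+\tfrac12\|P_Sy\|^2.$$

Put $X=(\Sigma-tI)_+$. Then $\Sigma\preceq tI+X$, $X\preceq\Sigma$ and $\operatorname{tr}X\le1$. Summing the last bound over the spectral decomposition of $X$ gives $\Sigma'\preceq(t+3/p)I+Y$, where $Y\succeq0$ and

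$$\operatorname{tr}Y\le\tfrac12\operatorname{tr}X+\tfrac12\operatorname{tr}(P_S\Sigma).$$

The trace of the positive part is monotone under $\preceq$, which finishes the proof. ∎

The two coefficients in Lemma D.3 sum to exactly one. This keeps errors from growing exponentially along the path.

### Step 4: The path avoids what the observer knows

Put

$$\zeta=2^{1-q}+\frac{20qK}p\le\frac1{1200K^2}.$$

**Lemma D.4.** *Let $q\le k<3K$. Let $V\subset\mathbb C^p$ be a subspace determined by the observations through stage $k-q$, with $\mathbb E\dim V\le4K$. Then $\mathbb E\|P_Vu_k\|^2\le k\zeta$.*

*Proof.* Let $S_j$ be the queried subspace of $U_j$ at the start of stage $j$, and put $h_j=\mathbb E\|P_{S_j}u_j\|^2$. For $j<q$ we have $S_j=\{0\}$. For $j\ge q$, the subspace $S_j$ is determined at the end of stage $j-q$. By induction on $k$ and Lemma D.2, we may therefore assume that $h_j\le j\zeta$ for all $j<k$.

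Let $\mathcal F$ denote the observations through stage $k-q$, and consider the window $k-q<j<k$. The vector $u_{k-q+1}$ and the subspaces $S_j$ in this window are $\mathcal F$-measurable. The $q-1$ matrices $U_j$ in the window are distinct, hence independent given $\mathcal F$. Thus the matrices $\Sigma_j=\mathbb E[u_ju_j^*\mid\mathcal F]$ satisfy

$$\Sigma_{j+1}=\mathbb E[U_j\Sigma_jU_j^*\mid\mathcal F].$$

We next check the hypotheses of Lemma D.3. Each $U_j$ in the window was clean at the end of stage $j-q$, or initially if $j<q$. Call its law at that time $\mu$. Between then and the end of stage $k-q$, the only observations about $U_j$ are protocol bits. Its law given $\mathcal F$ is thus $\mu(\cdot\mid E)$, where $E$ is determined by the intervening transcript segment.

There are at most $2^{qb}\le e^{p/200}$ possible segments. A segment can occur only if $U_j$ lies in the corresponding set $E$. By a union bound,

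$$\mathbb P\big(\mu(E)\le e^{-p/100}\big)\le e^{-p/200}.$$

By Lemma D.2 and Markov's inequality, the probability that some $S_j$ has dimension above $p/2$ is at most $8K/p$. So Lemma D.3 applies at every step of the window, outside an $\mathcal F$-measurable event of probability at most $(8K+200q)/p$.

Outside that event, iterate Lemma D.3 from $t=0$ to get

$$\operatorname{tr}\Big(\Sigma_k-\frac{3q}pI\Big)_+\le2^{1-q}+\sum_{j=k-q+1}^{k-1}2^{j-k}\operatorname{tr}(P_{S_j}\Sigma_j).$$

The left side is always at most $1$. The weights $2^{j-k}$ sum to less than $1$, and $\mathbb E\operatorname{tr}(P_{S_j}\Sigma_j)=h_j$. Consequently,

$$\begin{aligned}
\mathbb E\|P_Vu_k\|^2&\le\frac{3q}p\,\mathbb E\dim V+\mathbb E\operatorname{tr}\Big(\Sigma_k-\frac{3q}pI\Big)_+\\
&\le\frac{12qK+8K+200q}p+2^{1-q}+(k-1)\zeta\ \le\ k\zeta.\qquad∎
\end{aligned}$$

Let $K_0=\lfloor K/400\rfloor$. For large $K$ we have $(K_0-q+1)b\ge bK/800\ge NB$, so the protocol has ended by stage $K_0-q$. Apply Lemma D.4 to the span of the relevant block of $\widehat w$. This gives

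$$\mathbb E|\langle\widehat w,u_k\rangle|^2\le3K\zeta\le\frac1{400K}\qquad(K_0\le k<3K).\tag6$$

### Step 5: The output is far from the minimizer

For $j<k$ we have $\langle u_j,u_k\rangle=\langle u_0,u_{k-j}\rangle$. This vanishes unless $k-j=rq$ for an integer $r$. In that case it equals $\langle e_1,M^re_1\rangle$, where $M=U_{q-1}\cdots U_0$ is Haar distributed.

By phase invariance, this inner product has mean zero. Conjugation invariance and the identity $\mathbb E|\operatorname{tr}M^r|^2=\min\{r,p\}$ [9] give

$$\mathbb E|\langle e_1,M^re_1\rangle|^2=\frac{\mathbb E|\operatorname{tr}M^r|^2+p}{p(p+1)}\le\frac2p.$$

Expanding the square gives $\|w^\circ\|^2=\frac12+\operatorname{Re}\sum_{t\ge1}\rho^t\langle u_0,u_t\rangle$. Therefore

$$\mathbb E\Big|\|w^\circ\|^2-\frac12\Big|\le K\sqrt{2/p}\le0.01.$$

Let $\mathcal G$ be the event $\|w^\circ\|\le1$. Pointwise, $\|w^\circ\|^2\mathbf 1_{\mathcal G}\ge\frac12-\big|\|w^\circ\|^2-\frac12\big|$. Hence $\mathbb E[\|w^\circ\|^2\mathbf 1_{\mathcal G}]\ge0.49$.

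Split the series for $w^\circ$ into three parts.

- The part with $k<K_0$ has expected squared norm at most $\beta^2K_0\le1/400$.
- The part with $k\ge3K$ has expected squared norm $\rho^{6K}/2\le1/400$.
- By (6), the remaining part contributes at most $\beta K/\sqrt{400K}\le1/20$ to $\mathbb E|\langle\widehat w,w^\circ\rangle|$.

Since $\|\widehat w\|\le1$, it follows that $\mathbb E|\langle\widehat w,w^\circ\rangle|\le0.15$.

On $\mathcal G$ we have $\min_{\mathcal W}F=0$ and

$$\|\widehat w-w^\circ\|\ge|\langle w^\circ-\widehat w,w^\circ\rangle|\ge\|w^\circ\|^2-|\langle\widehat w,w^\circ\rangle|.$$

Off $\mathcal G$, the excess loss is nonnegative. By (5), the average risk is therefore at least

$$\frac{0.49-0.15}{4qK}>\frac1{12qK}.$$

This proves Proposition D.1, and with it Theorem 3.3. ∎
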